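\documentclass[11pt,reqno]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\eps}{\varepsilon}

\title{Approximations as changes of variables:\\ a dimension-free calculus for the Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small error in each of many coordinates can make a target and its approximation nearly singular, and comparisons of Markov chains in total variation then become uninformative. We give conditions under which such an approximation is a small change of variables. We consider targets on $\R^n$ that satisfy a log-Sobolev inequality and whose log-density with respect to the standard Gaussian is a sum of local terms on a graph of polynomial growth. The terms are bounded in $C^2$ but need be neither weak nor convex. Suppose that each full conditional in the random scan Gibbs sampler is replaced by a local approximation whose log-error is at most $\eps$ in $C^2$, with $\eps$ below a threshold independent of $n$. We prove that the invariant distribution of the resulting, generally non-reversible, chain is the image of the target under a bijection that moves every coordinate by $O(\eps)$ and changes distances by a factor $1+O(\eps)$. The chain mixes in $O(n\log n)$ steps from every starting point. Such a bijection also exists for small local perturbations of the target itself, which gives a dimension-free version of the Holley--Stroock principle for this class. An example shows that the growth condition cannot be dropped.
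\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm for a distribution $\mu$ on $\R^n$ iterates a Markov kernel $P_\mu$ with $\mu P_\mu=\mu$. The random scan Gibbs sampler is the kernel that picks a coordinate uniformly and redraws it from its full conditional. What is run in practice is often an approximation: either $\mu$ is replaced by another target, or each full conditional is approximated separately. In the second case the conditionals need not belong to any joint distribution, the chain is in general not reversible, and its invariant distribution $\nu$ is defined only implicitly. One would like to know what $\nu$ looks like and whether the chain still converges quickly.

Caprio and Johansen \cite{CJ} study approximations by differentiating the map $\mu\mapsto P_\mu$. They prove mean value inequalities
\[
\|\rho P_\mu-\rho P_\nu\|_{\rm tv}\le M_\rho\|\mu-\nu\|_{\rm tv},
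\]
give a version of their fundamental theorem for targets related by a transport map, and point to the use of such inequalities for carrying mixing times from one target to another \cite{AZ}. In high dimension the right-hand side is rarely small. If each of $n$ independent coordinates is perturbed by $\eps$, then $\mu$ and $\nu$ are nearly singular once $n\gg\eps^{-2}$. In that example, however, $\nu$ is obtained from $\mu$ by moving each coordinate a little.

We show that this picture does not need independence, or even weak dependence. Let $\mu$ be a standard Gaussian reweighted by local factors on a graph of polynomial growth, with logarithms bounded in $C^2$, and let $\mu$ satisfy a log-Sobolev inequality. If the local errors have $C^2$ size $\eps\le\eps_0$, we construct a bijection $T$ of $\R^n$ with
\begin{equation}\label{eq:intro}
\nu=T_*\mu,\qquad \sup_x\max_j|T_j(x)-x_j|\le C\eps,\qquad \mathrm{Lip}(T-\Id)\le C\eps ,
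\end{equation}
where $\eps_0$ and $C$ do not depend on $n$. This holds for approximations of the target (Theorem~\ref{thm:ftc}) and for approximations of the conditionals (Theorem~\ref{thm:gibbs}). It follows that the log-Sobolev constant and all Langevin eigenvalues change by a factor $1+O(\eps)$, and that a simultaneous credible band for $\nu$ becomes one for $\mu$ when widened by $O(\eps)$. The approximate sampler mixes in $O(n\log n)$ steps.

Three lines of earlier work are closest. The first is the perturbation theory of MCMC. Wasserstein bounds such as \cite{RS} assume a contraction of the kernel. Under entropy factorization, Lin, Smith and Zhao \cite{LSZ} bound the Hellinger error of approximate Gibbs samplers on finite spaces, for local errors $o(n^{-1/2})$. Chen et al.\ \cite{CCNW} bound the coordinatewise bias of the unadjusted Langevin algorithm for sparse, strongly log-concave targets.

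The second is the stability of rapid mixing. The perturbation theorems of Holley and Stroock \cite{HS} and of Aida and Shigekawa \cite{AS} depend on the oscillation and on the Euclidean Lipschitz constant of the perturbation, here of order $\eps n$ and $\eps\sqrt n$. For compact spins, a log-Sobolev inequality that is uniform over all volumes and boundary conditions is equivalent to the Dobrushin--Shlosman condition \cite{SZ}, which is stable; we assume the inequality for the single measure $\mu$. Cubitt et al.\ \cite{CLMP} show that rapid mixing makes local expectations stable, and Crawford and De Roeck \cite{CD} show that exponential ergodicity of attractive two-state systems survives non-reversible perturbations. See \cite{MRSCT,RF} for recent work on quantum systems. These results do not provide a transport map.

The third is Lipschitz transport. The theorems of Caffarelli \cite{Caf}, Kim and Milman \cite{KM}, and Fathi, Mikulincer and Shenfeld \cite{FMS} start from convexity or curvature, and obtain functional inequalities as a consequence. Here we start from the functional inequality and obtain the map. We know of no earlier statement like \eqref{eq:intro} under a log-Sobolev hypothesis.

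Several ideas in the proof are borrowed. The map is a Moser flow \cite{Mo}. Such flows were proposed for lattice models by L\"uscher \cite{Lu}, and Heng, Doucet and Pokern \cite{HDP} built approximate ones from full conditionals. The analogue for gapped quantum systems is quasi-adiabatic continuation \cite{HW}. Deducing local ergodicity from a log-Sobolev inequality and finite speed of propagation is classical \cite{HS,SZ}. The point of our argument is that these steps close into a loop: the inequality gives a Lipschitz velocity field, and the flow of that field preserves the inequality.

In Section~\ref{sec:calculus} we identify the derivative of the invariant distribution with a vector field and integrate it. In Section~\ref{sec:applications} we treat approximate conditionals and tempering. Section~\ref{sec:discussion} describes the limits of the results.

\section{MCMC calculus in high dimension}\label{sec:calculus}

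\subsection{Local targets and deformations}

Let $I$ be the vertex set of a finite connected graph with distance $d$ and closed balls $B(i,r)$. Put $n=|I|$ and $\X=\R^I$. We write $\gamma$ for the standard Gaussian law on $\R$, with density $\varphi$ and distribution function $\Phi$, and $|\cdot|_p$ for the $\ell^p$ norm on $\X$. For $f\in C_b^2(\X)$ let
\[
\|f\|:=\max_{|\alpha|\le2}\|\partial^\alpha f\|_\infty .
\]
We say that $f$ \emph{lives on} $B\subset I$ if it depends only on the coordinates in $B$. The log-Sobolev constant $\CLS(\pi)$ is the least constant such that $\mathrm{Ent}_\pi(f^2)\le2\CLS(\pi)\,\pi(|\nabla f|_2^2)$ for all Lipschitz $f$. We work under the following assumptions.

\begin{enumerate}[label=A\arabic*]
\item\label{A1} For some $\kappa,D\ge1$, $|B(i,r)|\le\kappa r^D$ for all $i\in I$ and $r\ge1$.
\item\label{A2} $\mu\propto e^{H}\gamma^I$ with $H=\sum_iH_i$, where $H_i$ lives on $B(i,1)$ and $\|H_i\|\le M$.
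\item\label{A3} $\CLS(\mu)\le K$.
\end{enumerate}

There is no smallness condition on $M$ or $K$. Any fixed interaction range is covered by taking a power of the graph. Throughout, $C,c$ and all named constants are positive and depend only on $(\kappa,D,M,K)$; the values of $C$ and $c$ may change from line to line.

\begin{definition}[Potentials]
A potential is a family $W=(W_{i,r})_{i\in I,\,r\in\{1,2,\dots\}}$ in $C_b^2(\X)$ such that $W_{i,r}$ lives on $B(i,r)$ and
\[
|W|:=\sum_{r\ge1}r^{3D}\max_i\|W_{i,r}\|<\infty .
\]
It has range $R$ if $W_{i,r}=0$ for $r>R$. We also write $W$ for the function $\sum_{i,r}W_{i,r}$, and we put $\mu^W\propto e^W\mu$.
\end{definition}

Thus $|W|$ measures an error per coordinate. The function $W$ can be of size $n|W|$.

\begin{definition}[Deformations]
A bijection $T$ of $\X$ is a $\Lambda$-deformation if both $S=T$ and $S=T^{-1}$ satisfy, for all $x,y\in\X$ and $p\in[1,\infty]$,
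\[
|S(x)-x|_\infty\le\Lambda,\qquad |(S(x)-x)-(S(y)-y)|_p\le(e^\Lambda-1)|x-y|_p .
\]
\end{definition}

A $\Lambda$-deformation is $e^\Lambda$-Lipschitz, so that
\begin{equation}\label{eq:transfer}
\CLS(T_*\pi)\le e^{2\Lambda}\CLS(\pi).
\end{equation}
The identity $S_2\circ S_1-\Id=(S_2-\Id)\circ S_1+(S_1-\Id)$ shows that the parameters add under composition. An infinite composition with summable parameters converges uniformly, as do the inverses, and the limit is a deformation whose parameter is the sum.

We will use the following consequence of the Mills ratio bound. If $\gamma(F)=0$, then integrating over the smaller of the two half-lines gives
\begin{equation}\label{eq:mills}
\frac1{\varphi(s)}\Big|\int_s^\infty F\,\dif\gamma\Big|\le\frac{C\|F\|_\infty}{1+|s|}.
\end{equation}

\begin{example}[Networks of bounded depth]\label{ex:network}
Orient the graph acyclically, with no directed path longer than $L$. Suppose that $x_i$, given its parents $y$, has density $e^{H_i}$ with respect to $\gamma$, where $\|H_i\|\le M$. It can be sampled as $\Psi_i(y,z_i)$ with $z_i\sim\gamma$, where $\int_{-\infty}^{\Psi_i}e^{H_i}\dif\gamma=\Phi(z_i)$. The derivatives of $\Psi_i$ in $y$ are bounded in terms of $M$, by \eqref{eq:mills}. Each Gaussian tail at $\Psi_i$ is at least $e^{-M}$ times the corresponding tail at $z_i$. Since $\varphi\circ\Phi^{-1}$ is concave, symmetric and zero at $0$, this gives $\varphi(\Psi_i)\ge e^{-M}\varphi(z_i)$, and so $\partial_z\Psi_i\le e^{2M}$.

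Under \ref{A1} the joint law is therefore a Lipschitz image of $\gamma^I$, and \ref{A3} holds with $K$ depending only on $(\kappa,M,L)$. Conditioning on the last layer can couple the other variables as strongly as one likes. Our assumptions ask nothing of those conditional measures.
\end{example}

\subsection{The derivative of the invariant distribution}

Let $f^{j,z}$ be $f$ with its $j$th argument frozen at $z\in\R$, and let $\Pi_{i,r}f$ be $f$ with all arguments outside $B(i,r)$ frozen at $0$. We measure the dependence of $f$ on coordinate $j$ by
\[
\omega_j(f):=\sup_z\|f^{j,z}-f\|\le2\|f\| .
\]
This quantity bounds every derivative $\partial^\alpha f$ with $|\alpha|\le2$ and $\alpha_j\ge1$. Freezings at distinct sites commute, and they increase neither $\|\cdot\|$ nor any $\omega_k$. Hence
\begin{equation}\label{eq:elem}
\|f-\Pi_{i,r}f\|\le\sum_{j\notin B(i,r)}\omega_j(f),\qquad \omega_k(f^{j,z}-f)\le2\min\{\omega_j(f),\omega_k(f)\}.
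\end{equation}
We also have $\|fg\|\le4\|f\|\|g\|$. Finally, summing over shells of width $R\ge1$, \ref{A1} gives for each $\theta>0$
\begin{equation}\label{eq:shell}
\sum_je^{-\theta d(i,j)/R}\le C_\theta R^D,\qquad \sum_{j\notin B(i,r)}e^{-\theta d(i,j)/R}\le C_\theta r^De^{-\theta r/R}\quad(r\ge R).
\end{equation}

\begin{definition}
The distribution $\pi=\mu^W$ is admissible if $|W|\le1$ and $\CLS(\pi)\le2K$. It is $R$-admissible if, in addition, $W$ has range $R$. A family of functions $(f_{j,z})_{j\in I,z\in\R}$ is $R$-regular if $f_{j,z}$ lives on $B(j,2R)$, $\|f_{j,z}\|\le C$, and the matrix $(\sup_z\omega_k(f_{j,z}))_{j,k}$ has row and column sums at most $C$.
\end{definition}

Regularity is preserved, with a change of $C$, by products, by integration over $z$, and by composition with a function that is smooth on a compact interval containing the values. This follows from the product inequality and from $\psi(f)-\psi(g)=(f-g)\int_0^1\psi'(g+t(f-g))\dif t$.

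For $\pi=\mu^W$ put
\[
h_{j,z}:=(H+W)^{j,z}-(H+W),\qquad p_j^\pi:=\Big(\int e^{h_{j,z}}\gamma(\dif z)\Big)^{-1},\qquad p_{j,z}:=p^\pi_je^{h_{j,z}} .
\]
Then $p_j^\pi$ is the $j$th full conditional density with respect to $\gamma$. The $j$th Gibbs update is $E_jf=\int p_{j,z}f^{j,z}\gamma(\dif z)$, and the Gibbs kernel is $P_\pi=n^{-1}\sum_jE_j$.

\begin{lemma}\label{lem:regular}
If $|W|\le1$, then $\|h_{j,z}\|\le C$ and the Hessian of $H+W$ has operator norm at most $C$. If $W$ also has range $R$, then $(h_{j,z})$, $(p^\pi_j)$ and $(p_{j,z})$ are $R$-regular, and the last two are bounded below by $c$.
\end{lemma}
\begin{proof}
Consider a term of $H+W$ that lives on $B(i,r)$ and has norm at most $\eta_r$. It contributes at most $2\eta_r$ to $\|h_{j,z}\|$, and only if $j\in B(i,r)$. It contributes at most $4\eta_r$ to $\omega_k(h_{j,z})$ and at most $\eta_r$ to the $(j,k)$ entry of the Hessian, and only if $j,k\in B(i,r)$. For fixed $j$ and $r$ there are at most $\kappa^2r^{2D}$ such pairs $(i,k)$, and $\sum_rr^{2D}\eta_r\le M+1$. The count is the same for fixed $k$. The closure properties above give the rest.
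\end{proof}

If $\pi$ is tilted by $e^{sF}$, its derivative at $s=0$ is $(F-\pi(F))\pi$. The resolvent of the Gibbs sampler splits this derivative into one piece for each coordinate. The next proposition says that each piece is bounded and nearly local, although $F$ is of order $n$.

\begin{proposition}\label{prop:split}
Let $\pi$ be $R$-admissible and let $F=\sum_iF_i$, where $F_i$ lives on $B(i,2R)$ and $\|F_i\|\le\eta$. Then
\[
F-\pi(F)=\sum_jg_j,\qquad E_jg_j=0,\qquad \|g_j\|\le C\eta R^{2D},
\]
and the matrix $(\omega_k(g_j))_{j,k}$ has row and column sums at most $C\eta R^{3D}$.
\end{proposition}
\begin{proof}
Let $G=\sum_j(E_j-\Id)$ and $u_i=\int_0^\infty(e^{tG}F_i-\pi(F_i))\dif t$. Lemma~\ref{lem:resolvent} in Appendix~\ref{app:A}, which is where the log-Sobolev inequality enters, shows that the integral converges in $C_b^2$ and that
\[
\omega_j(u_i)\le C\eta R^De^{-\theta d(i,j)/R}.
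\]
With $u=\sum_iu_i$ we have $-Gu=F-\pi(F)$, so we take
\[
g_j=u-E_ju=\int p_{j,z}(u-u^{j,z})\gamma(\dif z).
\]
By \eqref{eq:shell}, $\|g_j\|\le C\omega_j(u)\le C\eta R^{2D}$. By the product inequality and \eqref{eq:elem},
\[
\omega_k(g_j)\le C\,\omega_j(u)\sup_z\omega_k(p_{j,z})+C\sum_i\sqrt{\omega_j(u_i)\,\omega_k(u_i)} .
\]
Sum over $k$ or over $j$. Lemma~\ref{lem:regular} bounds the first term, and two applications of \eqref{eq:shell} bound the second.
\end{proof}

Each $g_j$ is centred in $x_j$, so it can be produced by moving that coordinate alone.

\begin{proposition}\label{prop:field}
In the setting of Proposition~\ref{prop:split} there is a $C^1$ vector field $b$ on $\X$ such that, identifying $\pi$ with its Lebesgue density,
\begin{equation}\label{eq:div}
-\mathrm{div}(\pi b)=(F-\pi(F))\pi ,
\end{equation}
and such that $|b(x)|_\infty\le C\eta R^{3D}$ and $|b(x)-b(y)|_p\le C\eta R^{3D}|x-y|_p$ for all $x,y$ and $p\in[1,\infty]$.
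\end{proposition}
\begin{proof}
Put $J_{j,z}=g_j^{j,z}e^{h_{j,z}}$ and
\[
b_j(x)=\frac1{\varphi(x_j)}\int_{x_j}^\infty J_{j,z}(x)\gamma(\dif z).
\]
The function $\pi b_j$ depends on $x_j$ only through the lower limit of the integral, and $\partial_j(\pi b_j)=-g_j\pi$. This proves \eqref{eq:div}.

Since $E_jg_j=0$, both $J_{j,z}(x)$ and $\partial_kJ_{j,z}(x)$ have $\gamma$-integral zero in $z$. By \eqref{eq:mills}, $(1+|x_j|)|b_j(x)|\le C\|g_j\|$. Moreover
\[
\partial_kb_j(x)=\frac1{\varphi(x_j)}\int_{x_j}^\infty\partial_kJ_{j,z}(x)\gamma(\dif z)+1_{\{k=j\}}\big(x_jb_j(x)-g_j(x)\big),
\]
so \eqref{eq:mills} also gives
\[
\|\partial_kb_j\|_\infty\le C\omega_k(g_j)+C\|g_j\|\Big(\sup_z\omega_k(h_{j,z})+1_{\{k=j\}}\Big).
\]
The absolute row and column sums of the Jacobian are thus at most $C\eta R^{3D}$. By Schur's test, so is its norm on every $\ell^p$.
\end{proof}

\subsection{Transport formula and mean value inequalities}

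We now integrate the derivative. Proposition~\ref{prop:field} needs a log-Sobolev inequality at each point of the path, and the flow itself supplies it.

\begin{theorem}[Approximate targets]\label{thm:ftc}
Assume \ref{A1}--\ref{A3}. There are $\eps_0$ and $C$, depending only on $(\kappa,D,M,K)$, such that for every potential with $|W|\le\eps_0$ there is a $C|W|$-deformation $T$ with
\[
\mu^W=T_*\mu .
\]
Moreover $\mu^W$ is admissible.
\end{theorem}
\begin{proof}
Let $W^{(r)}=\sum_iW_{i,r}$ and $\eta_r=\max_i\|W_{i,r}\|$. We switch on these layers one at a time: for $s\in[r-1,r]$ let
\[
\pi_s\propto\exp\big(W^{(1)}+\dots+W^{(r-1)}+(s-r+1)W^{(r)}\big)\mu .
\]
Each $W^{(r)}$ is bounded, so $s\mapsto\CLS(\pi_s)$ is continuous by the inequality $\CLS(\pi')\le e^{\sup F-\inf F}\CLS(\pi)$ for $\pi'\propto e^F\pi$ \cite{HS}. Let $s_*\le\infty$ be the first time at which $\CLS(\pi_s)=2K$, and suppose that $\eps_0\le1$.

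For $s\le s_*$ with $s\in(r-1,r]$, the distribution $\pi_s$ is $r$-admissible. Let $b^s$ be the field of Proposition~\ref{prop:field} for $\pi_s$ and $F=W^{(r)}$. Its size and its Lipschitz constants are at most $C\eta_rr^{3D}$. On each such interval it is jointly continuous in $(s,x)$, because the generator $G$ depends continuously on $s$ in the operator norm of $C_b^2$ and the integrals defining $u_i$ converge uniformly in $s$. By \eqref{eq:div},
\[
\partial_s\pi_s+\mathrm{div}(\pi_sb^s)=0 .
\]
A solution of the continuity equation with a bounded Lipschitz field is the image of its initial value under the flow \cite[Proposition 8.1.8]{AGS}. Hence $\pi_s=(T_s)_*\mu$, where $\partial_sT_s=b^s\circ T_s$ and $T_0=\Id$. Gr\"onwall's inequality, applied to the flow and to its time reversal, shows that $T_s$ is a deformation with parameter $C\sum_r\eta_rr^{3D}=C|W|$.

Choose $\eps_0$ so that $e^{2C\eps_0}<2$. If $s_*$ were finite, \eqref{eq:transfer} would give $\CLS(\pi_{s_*})<2K$, a contradiction. So $s_*=\infty$. The maps $T_r$ converge to a $C|W|$-deformation $T$, and $\pi_r\to\mu^W$ in total variation. Thus $T_*\mu=\mu^W$, and \eqref{eq:transfer} gives admissibility.
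\end{proof}

Let $\lambda_k(\pi)=\inf_E\sup_{f\in E\setminus\{0\}}\pi(|\nabla f|_2^2)/\pi(f^2)$, where $E$ ranges over $(k+1)$-dimensional spaces of Lipschitz functions. These are the eigenvalues of minus the Langevin generator of $\pi$. For a closed set $F\subset\X$, let $F^\Lambda$ be the set of points within $\ell^\infty$ distance $\Lambda$ of $F$.

\begin{corollary}[Mean value inequalities]\label{cor:mvi}
Assume \ref{A1}--\ref{A3} and $|W|\le\eps_0$. Put $\nu=\mu^W$ and $\Lambda=C|W|$. Then
\[
\Big|\log\frac{\CLS(\nu)}{\CLS(\mu)}\Big|\le2\Lambda,\qquad \sup_{k\ge1}\Big|\log\frac{\lambda_k(\nu)}{\lambda_k(\mu)}\Big|\le2\Lambda .
\]
If $f$ is $1$-Lipschitz for $|\cdot|_\infty$, then $|\nu(f)-\mu(f)|\le\Lambda$. For every closed $F$, $\mu(F^\Lambda)\ge\nu(F)$ and $\nu(F^\Lambda)\ge\mu(F)$.
\end{corollary}
\begin{proof}
The map $f\mapsto f\circ T$ preserves integrals and changes the Dirichlet energy by a factor in $[e^{-2\Lambda},e^{2\Lambda}]$. This gives the first two bounds, as in \cite{Mi}. The others follow from $|T(x)-x|_\infty\le\Lambda$.
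\end{proof}

The order $|W|$ is already attained for $n=1$. The next example shows that \ref{A1} cannot be replaced by a bound on the degrees.

\begin{example}[Amplification on a tree]\label{ex:tree}
For $|m|\le1/2$ let $\gamma_m$ have density $1+m\sin x$ with respect to $\gamma$. As in Example~\ref{ex:network}, the increasing map $\Psi(m,\cdot)$ from $\gamma$ to $\gamma_m$ is $L$-Lipschitz in each argument, for an absolute $L\ge1$. Take a complete $N$-ary tree and put $a=1/(L\sqrt N)$. Under $\mu$ the leaves are independent with law $\gamma$. Each other vertex $v$, given the lower levels, is drawn independently from $\gamma_{m_v}$, where
\[
m_v=\tfrac12\sin\Big(a\sum_{w\text{ child of }v}\sin x_w\Big).
\]
Then \ref{A2} holds with an absolute $M$. If $x,x'$ are generated from Gaussian inputs $z,z'$, then
\[
|x-x'|_2\le L|z-z'|_2+\tfrac12La\sqrt N\,|x-x'|_2 .
\]
Hence $\CLS(\mu)\le4L^2$ at every depth.

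Let $\nu$ be the same model with leaves of law $\gamma_\eps$, so that $\nu=\mu^W$ with $|W|=O(\eps)$. The vertices at height $k$ are then independent with law $\gamma_{m_k}$, where $m_0=\eps$ and
\[
m_{k+1}=F(m_k),\qquad F(m)=\tfrac12\,\mathrm{Im}\,(\alpha+\math{i}m\beta)^N .
\]
Here $\alpha=\int\cos(a\sin x)\gamma(\dif x)$ and $\beta=\int\sin x\,\sin(a\sin x)\gamma(\dif x)$. We have $\alpha^{N-1}\ge1/2$ and $\beta\ge a\gamma(\sin^2)/2$, so we can fix $N$ with $F'(0)>2$. Then $F(m)\ge2m$ on some interval $[0,m_*]$. For every $\eps>0$ there is therefore a depth at which the mean of $\sin x_{\rm root}$ is at least $m_*\gamma(\sin^2)$ under $\nu$, while it is zero under $\mu$. Any map from $\mu$ to $\nu$ must move the root by at least this amount, however small $\eps$ is.
\end{example}

\section{Applications}\label{sec:applications}

\subsection{Gibbs samplers with approximate conditionals}

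Suppose that the $j$th full conditional density $p_j^\mu$ is replaced by $q_j$, which gives the kernel
\[
Qf=\frac1n\sum_j\int(q_jf)^{j,z}\gamma(\dif z).
\]
This is the situation when the conditionals are emulated or fitted one at a time, as in dependency networks \cite{HCMRK}. We make the following assumption.

\begin{enumerate}[label=B\arabic*]
\item\label{B1} For each $j$, $\int q_j^{j,z}\gamma(\dif z)=1$ and $q_j=e^{\xi_j}p_j^\mu$, where $\xi_j$ lives on $B(j,2)$ and $\|\xi_j\|\le\eps$.
\end{enumerate}

The radius $2$ is that of the exact conditionals. No compatibility between the $q_j$ is required.

\begin{theorem}[Approximate conditionals]\label{thm:gibbs}
Assume \ref{A1}--\ref{A3}. There are $\eps_1$ and $C$, depending only on $(\kappa,D,M,K)$, such that the following holds under \ref{B1} with $\eps\le\eps_1$.
\begin{enumerate}[label=(\roman*)]
\item $Q$ has a unique invariant distribution $\nu$, and $\nu=\mu^W$ for a potential with $|W|\le C\eps$.
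\item $\nu=T_*\mu$ for a $C\eps$-deformation $T$. In particular, the inequalities of Corollary~\ref{cor:mvi} hold with $\Lambda=C\eps$.
\item For all $\zeta\in(0,1)$ and $k\ge Cn\log(2n/\zeta)$,
\[
\sup_{x\in\X}\ \sup_{F\ \mathrm{Borel}}|Q^k(x,F)-\nu(F)|\le\zeta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The difficulty is that nothing is known in advance about the locality of $\nu$. We solve $\nu Q=\nu$ by Newton's method. Each iterate has finite range, and Theorem~\ref{thm:ftc} gives it the log-Sobolev inequality that is needed to compute the next one. The ranges grow, but the errors fall much faster, as in the rapidly convergent schemes of Kolmogorov and Moser.

By (ii), an accuracy per conditional that does not depend on $n$ controls the bias of statistics such as $\max_jx_j$, or any other order statistic of the coordinates. If a box has $\nu$-probability $0.95$, then the same box with each face moved out by $C\eps$ has $\mu$-probability at least $0.95$. Both statements remain true when $\mu$ and $\nu$ are nearly singular.

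\subsection{Tempering}

Small deformations can be composed along a path. Let $\mu_\beta\propto e^{\beta H}\gamma^I$.

\begin{corollary}\label{cor:temper}
Assume \ref{A1} and \ref{A2}, and that $\CLS(\mu_\beta)\le K$ for all $\beta\in[0,1]$. Then $\mu$ is the image of the standard Gaussian $\gamma^I$ under a $\Lambda$-deformation, with $\Lambda$ depending only on $(\kappa,D,M,K)$. Consequently, for every closed $F$ and $t\ge0$,
\[
\mu\big\{x:\inf_{y\in F}|x-y|_2\le t\big\}\ge\Phi\big(\Phi^{-1}(\mu(F))+e^{-\Lambda}t\big).
\]
\end{corollary}
\begin{proof}
Every $\mu_\beta$ satisfies \ref{A2} and \ref{A3} with the same constants. Divide $[0,1]$ into intervals of length at most $\eps_0/M$, apply Theorem~\ref{thm:ftc} on each, and compose. The display is the Gaussian isoperimetric inequality pushed forward by an $e^\Lambda$-Lipschitz map.
\end{proof}

The same proof applies to each $\mu_\beta$, and \eqref{eq:transfer} gives the converse. Under \ref{A1} and \ref{A2}, a tempering path therefore has dimension-free log-Sobolev constants if and only if it consists of dimension-free bi-Lipschitz images of the Gaussian.

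\section{Discussion}\label{sec:discussion}

For the local targets considered here, a log-Sobolev inequality is enough to turn the derivative of the invariant distribution into a Lipschitz vector field. An approximation then changes the coordinates slightly and otherwise leaves the sampling problem as it was.

The restrictions should be kept in mind. The local terms are bounded, which excludes unbounded couplings such as those of a Gaussian Markov random field. We use boundedness to make the Gibbs sampler forget large coordinates at a uniform rate. Only the random scan is treated. The constants are not optimized, and we make no claim about the cost of evaluating $T$. Finally, Corollary~\ref{cor:temper} needs the inequality along a whole path. We do not know whether \ref{A1}--\ref{A3} alone make $\mu$ a dimension-free Lipschitz image of a Gaussian.

\appendix
\section{Appendix to Section~\ref{sec:calculus}}\label{app:A}

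\subsection{Entropy contraction}

We use two known results.
\begin{enumerate}[label=(\alph*)]
\item If $N_h$ is the centred Gaussian with covariance $h\Id$, then
\[
\KL(\rho*N_h|\pi*N_h)\le\KL(\rho|\pi)/(1+h/\CLS(\pi)).
\]
This is the forward step in the analysis of the proximal sampler under a log-Sobolev inequality \cite{CCSW}.
\item If $\pi\propto e^{-U}$ with $a\Id\preceq\nabla^2U\preceq a'\Id$ and $a>0$, then \cite{ALZ}
\[
\KL(\rho|\pi)\le\frac{a'}a\sum_j\mathbb E_\rho\KL\big(\rho^{X_j|X_{-j}}\big|\pi^{X_j|X_{-j}}\big).
\]
Here superscripts denote conditional laws.
\end{enumerate}

\begin{lemma}\label{lem:entropy}
There is a constant $A$ such that, for every admissible $\pi$ and every $\rho$,
\[
\KL(\rho P_\pi|\pi)\le\Big(1-\frac1{An}\Big)\KL(\rho|\pi).
\]
\end{lemma}
\begin{proof}
We may assume that $\KL(\rho|\pi)<\infty$. By Lemma~\ref{lem:regular}, $\pi\propto e^{-U}$ with $-a\Id\preceq\nabla^2U\preceq a\Id$ for a constant $a$. Put $h=1/(2a)$. Under both $\rho$ and $\pi$, adjoin $Y=X+\sqrt hZ$, with $Z$ an independent standard Gaussian. By (a) and the chain rule,
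\[
\KL(\rho|\pi)\le(1+2K/h)\,\mathbb E_\rho\KL\big(\rho^{X|Y}\big|\pi^{X|Y}\big).
\]
The negative log-density of $\pi^{X|Y}$ has Hessian between $a\Id$ and $3a\Id$, so (b) applies to it with constant $3$. The law of $Y$ given $X$ is the same under $\rho$ and $\pi$, so the chain rule also gives
\begin{align*}
\mathbb E_\rho\KL\big(\rho^{X_j|X_{-j},Y}\big|\pi^{X_j|X_{-j},Y}\big)&\le\mathbb E_\rho\KL\big(\rho^{X_j|X_{-j}}\big|\pi^{X_j|X_{-j}}\big)\\
&=\KL(\rho|\pi)-\KL(\rho E_j|\pi).
\end{align*}
Sum over $j$ and use the convexity of $\KL$. The claim follows with $A=3(1+4Ka)$.
\end{proof}

\subsection{Locality of the resolvent}

In this subsection $\pi$ is $R$-admissible and $(\chi_j)$ is an $R$-regular family with values in $[1/2,2]$. We consider the generator
\begin{equation}\label{eq:L}
Lf=\sum_j\chi_j(E_jf-f)=\sum_j\int\lambda_{j,z}(f^{j,z}-f)\gamma(\dif z),\qquad\lambda_{j,z}:=\chi_jp_{j,z}.
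\end{equation}
It is a bounded operator on $C_b^2(\X)$, and we write $S_t=e^{tL}$. Proposition~\ref{prop:split} uses $\chi_j=1$, and Appendix~\ref{app:B} uses one other choice. In both cases there is a constant $M_1$, independent of $R$ and $\pi$, such that $\lambda_{j,z}\ge1/M_1$, $\|\lambda_{j,z}\|\le M_1$, and the matrix $a_{jk}:=\sup_z\omega_k(\lambda_{j,z})$ has row and column sums at most $M_1$. Also $a_{jk}=0$ when $d(j,k)>2R$.

\begin{lemma}\label{lem:smooth}
For all $g\in C_b^2(\X)$ and $t\ge0$, $\|S_tg\|\le C(\|g\|_\infty+e^{-ct}\|g\|)$.
\end{lemma}
\begin{proof}
Let $g_t=S_tg$, so that $\|g_t\|_\infty\le\|g\|_\infty$. Fix $\alpha$ with $|\alpha|\in\{1,2\}$, and let $J$ be the set of sites that occur in $\alpha$. The derivative $\partial^\alpha(g_t^{j,z})$ equals $(\partial^\alpha g_t)^{j,z}$ if $j\notin J$, and is zero otherwise. Writing $L'$ for the part of $L$ with $j\notin J$, we get
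\begin{align*}
\partial_t\partial^\alpha g_t={}&\Big(L'-\sum_{j\in J}\int\lambda_{j,z}\gamma(\dif z)\Big)\partial^\alpha g_t\\
&+\sum_{0\ne\beta\le\alpha}\binom\alpha\beta\sum_j\int\partial^\beta\lambda_{j,z}\,\partial^{\alpha-\beta}(g_t^{j,z}-g_t)\gamma(\dif z).
\end{align*}
The operator in the first line is a Markov generator with killing at rate at least $1/M_1$. If $k$ occurs in $\beta$, then $|\partial^\beta\lambda_{j,z}|\le a_{jk}$. The second line is thus at most $C\max_{|\alpha'|<|\alpha|}\|\partial^{\alpha'}g_t\|_\infty$ in absolute value. Duhamel's formula, first for $|\alpha|=1$ and then for $|\alpha|=2$, gives
\[
\|\partial^\alpha g_t\|_\infty\le C\|g\|_\infty+C(1+t)e^{-t/M_1}\|g\|.\qedhere
\]
\end{proof}

The next lemma is a $C^2$ version of the usual finite speed estimate \cite[Chapter I]{Li}.

\begin{lemma}\label{lem:speed}
There is a constant $v\ge1$ such that, if $f$ lives on $B(i,2R)$ and $\|f\|\le1$, then for all $r,t\ge0$
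\[
\sum_{j\notin B(i,r)}\omega_j(S_tf)\le CR^De^{vt-r/(2R)},\qquad\sum_j\omega_j(S_tf)\le CR^D(1+t)^D .
\]
\end{lemma}
\begin{proof}
Fix $j$ and $y$, and write $\Pi g=g^{j,y}$ and $f_t=S_tf$. Then
\[
\partial_t(f_t-\Pi f_t)=L(f_t-\Pi f_t)+(L\Pi-\Pi L)f_t ,
\]
where
\[
(L\Pi-\Pi L)g=\sum_{l\ne j}\int(\lambda_{l,z}-\Pi\lambda_{l,z})\,\Pi(g^{l,z}-g)\gamma(\dif z)-\int\Pi\big(\lambda_{j,z}(g^{j,z}-g)\big)\gamma(\dif z).
\]
The norm of this function is at most $4\sum_la_{lj}\omega_l(g)+4M_1\omega_j(g)$. By Lemma~\ref{lem:smooth}, $S_t$ is uniformly bounded on $C_b^2$. Duhamel's formula therefore gives
\[
\omega_j(f_t)\le C\omega_j(f)+\int_0^t\sum_l\Gamma_{jl}\,\omega_l(f_s)\dif s,\qquad\Gamma_{jl}:=C(a_{lj}+1_{\{l=j\}}).
\]
Iterating, the vector $\omega(f_t)$ is at most $C\sum_{m\ge0}(t^m/m!)\Gamma^m\omega(f)$.

The column sums of $\Gamma$ are at most a constant $v_0\ge1$. So $\Gamma^m\omega(f)$ has total mass at most $CR^Dv_0^m$, and it vanishes outside $B(i,2R(m+1))$. A term that reaches outside $B(i,r)$ satisfies $1\le e^{m+1-r/(2R)}$. This proves the first bound with $v=ev_0$. For the second, take $r=2Rv(1+t)$ and use $\omega_j(f_t)\le C$ inside $B(i,r)$.
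\end{proof}

The Newton scheme needs generators that preserve $\pi$ only approximately. We say that $L$ has \emph{defect} $\eta$ if there are measurable functions $\tilde\chi_j$ with values in $[1/4,3]$ such that $\|\tilde\chi_j-\chi_j\|_\infty\le\eta$ and
\[
\tilde L:=\sum_j\tilde\chi_j(E_j-\Id)\quad\text{satisfies}\quad\pi\tilde L=0 .
\]
For $\chi_j=1$ the defect is zero.

\begin{lemma}\label{lem:ergodic}
There is a constant $c_0$ such that, if $L$ has defect $\eta$, $f$ lives on $B(i,2R)$ and $\|f\|\le1$, then for all $t\ge0$
\[
\|S_tf-\pi(f)\|\le CR^D\big(e^{-c_0t}+\eta(1+t)^{D+1}\big).
\]
\end{lemma}
\begin{proof}
Let $\tilde S_t=e^{t\tilde L}$. We can write
\[
\Id+\frac{\tilde L}{4n}=\frac1{16}P_\pi+\frac{15}{16}P',\qquad P':=\Id+\frac4{15n}\sum_j\big(\tilde\chi_j-\tfrac14\big)(E_j-\Id),
\]
and $P'$ is a $\pi$-invariant Markov kernel. By Lemma~\ref{lem:entropy} and convexity, the kernel on the left contracts $\KL(\cdot|\pi)$ by the factor $1-1/(16An)$. Taking a Poisson number of steps with mean $4nt$ gives
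\begin{equation}\label{eq:decay}
\KL(\rho\tilde S_t|\pi)\le e^{-t/(4A)}\KL(\rho|\pi).
\end{equation}
By Duhamel's formula and Lemma~\ref{lem:speed},
\begin{equation}\label{eq:defect}
\|\tilde S_tf-S_tf\|_\infty\le\eta\int_0^t\sum_j\omega_j(S_sf)\dif s\le C\eta R^D(1+t)^{D+1}.
\end{equation}

We next replace a deterministic starting point by a distribution of small entropy. Let $B=B(i,2R(v+1)(1+t))$, so that
\[
|B|\le CR^D(1+t)^D,\qquad\sum_{j\notin B}\omega_j(S_tf)\le CR^De^{-t}.
\]
Construct the process $(X_s)$ with generator $L$ and $X_0=x$ by thinning. At each site $j$, proposals $z\sim\gamma$ arrive at rate $M_1$ and are accepted with probability $\lambda_{j,z}/M_1$. Let $\mathcal A$ be the event that every site of $B$ accepts a proposal by time $t$. Then $\mathbb P(\mathcal A^c)\le|B|e^{-t/M_1}$.

On $\mathcal A$, the restriction of $X_t$ to $B$ is one of the vectors formed by choosing one proposal at each site of $B$. The expected number of such vectors in a set $F$ is $(M_1t)^{|B|}\gamma^B(F)$. On the other hand, $\|h_{j,z}\|\le C$ implies that the marginal of $\pi$ on $B$ is at least $e^{-C|B|}\gamma^B$.

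Suppose that $|B|e^{-t/M_1}\le1/2$. Define $\rho$ by giving the coordinates in $B$ their law at time $t$ conditional on $\mathcal A$, and drawing the others from the conditional law under $\pi$. The last paragraph gives $\KL(\rho|\pi)\le C|B|(1+t)$. Coupling on $B$,
\[
|S_{2t}f(x)-\rho(S_tf)|\le2|B|e^{-t/M_1}+CR^De^{-t}.
\]
Combine this with \eqref{eq:defect}, \eqref{eq:decay} and Pinsker's inequality to obtain
\[
\|S_{2t}f-\pi(f)\|_\infty\le CR^D\big(e^{-ct}+\eta(1+t)^{D+1}\big).
\]
If $|B|e^{-t/M_1}>1/2$, the same bound holds because its left side is at most $2$. Finally, apply Lemma~\ref{lem:smooth} for a further time $t$ to $g=S_{2t}f-\pi(f)$, which has $\|g\|\le C$, and rename $3t$ as $t$.
\end{proof}

\begin{lemma}\label{lem:resolvent}
There is a constant $\theta\le1$ with the following property. Let $L$, $\eta$ and $f$ be as in Lemma~\ref{lem:ergodic}, and let $\tau\in(0,\infty]$ be such that $\eta(1+t)^{D+1}\le e^{-c_0t/2}$ for $t<\tau$. Then $u=\int_0^\tau(S_tf-\pi(f))\dif t$ satisfies, for all $r\ge0$ and $j\in I$,
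\[
\|u\|\le CR^D,\qquad\|u-\Pi_{i,r}u\|\le CR^De^{-\theta r/R},\qquad\omega_j(u)\le CR^De^{-\theta d(i,j)/R}.
\]
\end{lemma}
\begin{proof}
The first bound is immediate from Lemma~\ref{lem:ergodic}. That lemma, Lemma~\ref{lem:speed} and \eqref{eq:elem} give, for $t<\tau$,
\[
\|S_tf-\Pi_{i,r}S_tf\|\le CR^D\min\big\{e^{vt-r/(2R)},\,e^{-c_0t/2}\big\}.
\]
Integrate, using the first entry for $t\le r/(4Rv)$ and the second afterwards. This proves the second bound. For $j\ne i$, the function $\Pi_{i,d(i,j)-1}u$ does not depend on $x_j$, so $\omega_j(u)\le2\|u-\Pi_{i,d(i,j)-1}u\|$. For $j=i$ use $\omega_i(u)\le2\|u\|$.
\end{proof}

\section{Appendix to Section~\ref{sec:applications}}\label{app:B}

\subsection{The Newton step}

Assume \ref{B1} with $\eps\le1$. For $\pi=\mu^W$ define
\[
\chi_j^\pi:=q_j/p_j^\pi,\qquad\Delta(\pi):=\sum_j(\chi_j^\pi-1).
\]
Redrawing coordinate $j$ from $q_j$ turns $\pi$ into $\chi_j^\pi\pi$. Hence $\pi Q=\pi$ if $\Delta(\pi)=0$. Since $E_j\chi_j^\pi=1$, the residual $\Delta(\pi)$ has $\pi$-mean zero.

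We have $\chi_j^\pi=e^{\xi_j}p_j^\mu/p_j^\pi$, so that
\begin{equation}\label{eq:chi}
\|\log\chi_j^\pi\|_\infty\le\eps+\omega_j(W)\le\eps+2\kappa|W| .
\end{equation}
If $\pi$ is $R$-admissible, then $(\chi_j^\pi)$ is $R$-regular by Lemma~\ref{lem:regular}, with a constant depending only on $(\kappa,D,M)$.

\begin{lemma}\label{lem:newton}
There is a constant $\delta_*$ with the following property. Let $\pi=\mu^W$ be $R$-admissible, with all $\chi_j^\pi$ taking values in $[1/2,2]$. Suppose that $\Delta(\pi)=\sum_i\Delta_i$, where $\Delta_i$ lives on $B(i,2R)$ and $\|\Delta_i\|\le\delta\le\delta_*$. Put $\ell=\log(1/\delta)$ and assume that
\begin{equation}\label{eq:budget}
(R\ell)^{5D}\le\delta^{-1/4}.
\end{equation}
Then there is a potential $w$ of range $R'=\lceil R\ell/\theta\rceil$, with $|w|\le C\delta R^{5D}$, such that $\Delta(\mu^{W+w})=\sum_i\Delta_i'$, where $\Delta'_i$ lives on $B(i,2R')$ and $\|\Delta_i'\|\le\delta^{3/2}$.
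\end{lemma}
\begin{proof}
We decrease $\delta_*$ as needed. In particular $\ell\ge2$, so that $2R\le R'\le CR\ell$. Let $L$ be the generator \eqref{eq:L} with $\chi_j=\chi_j^\pi$.

We first bound the defect of $L$. Proposition~\ref{prop:split} gives $\Delta(\pi)=\sum_jg_j$ with $E_jg_j=0$ and $\|g_j\|\le\eta:=C\delta R^{2D}$. By \eqref{eq:budget}, the functions $\tilde\chi_j=\chi_j-g_j$ take values in $[1/4,3]$. They satisfy $E_j\tilde\chi_j=1$ and $\sum_j(\tilde\chi_j-1)=0$. As $E_j$ is self-adjoint in $L^2(\pi)$, for bounded $f$
\[
\pi(\tilde Lf)=\sum_j\pi\big((E_j\tilde\chi_j-\tilde\chi_j)f\big)=0 .
\]
So $L$ has defect $\eta$.

We next solve the linearized equation approximately. Let $\tau=\ell/c_0$. By \eqref{eq:budget},
\[
\eta(1+\tau)^{D+1}\le C\delta(R\ell)^{2D}\le\delta^{1/2}=e^{-c_0\tau/2}.
\]
Lemma~\ref{lem:resolvent} therefore applies to $u_i=\int_0^\tau(S_t\Delta_i-\pi(\Delta_i))\dif t$, with all bounds multiplied by $\delta$. Since $Lu_i=S_\tau\Delta_i-\Delta_i$, Lemma~\ref{lem:ergodic} gives
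\begin{equation}\label{eq:e1}
\|\Delta_i-\pi(\Delta_i)+Lu_i\|\le C\delta^2(R\ell)^{3D}.
\end{equation}

Put $w_i=\Pi_{i,R'}u_i$ and $w=\sum_iw_i$. We make $w$ a potential by setting $w_{i,1}=\Pi_{i,1}u_i$ and $w_{i,r}=(\Pi_{i,r}-\Pi_{i,r-1})u_i$ for $2\le r\le R'$. Then $\|w_{i,r}\|\le C\delta R^De^{-\theta r/R}$, and so
\[
|w|\le C\delta R^{4D+1}\le C\delta R^{5D},\qquad\omega_j(w)\le\sum_i\omega_j(u_i)\le C\delta R^{2D}.
\]
The choice of $R'$ gives $\|u_i-w_i\|\le C\delta^2R^D$. For $j\notin B(i,R')$ we have $\omega_j(u_i-w_i)=\omega_j(u_i)$. Using the first fact inside that ball, and the second with \eqref{eq:shell} outside it,
\begin{equation}\label{eq:e2}
\|L(u_i-w_i)\|\le C\sum_j\omega_j(u_i-w_i)\le C\delta^2(RR')^D .
\end{equation}

Finally, let $\pi'=\mu^{W+w}$. Its conditionals are $p_j^{\pi'}=p_j^\pi e^w/E_j(e^w)$. Hence, with $\psi(t)=e^t-1-t$,
\[
\chi_j^{\pi'}=\chi_j\int p_{j,z}e^{w^{j,z}-w}\gamma(\dif z)=\chi_j+\chi_j(E_jw-w)+\Theta_j,
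\]
where $\Theta_j=\int\lambda_{j,z}\psi(w^{j,z}-w)\gamma(\dif z)$. The function $\psi(t)/t^2$ is smooth and $\omega_j(w)\le1$, so
\begin{equation}\label{eq:e3}
\|\Theta_j\|\le C\omega_j(w)^2\le C\delta^2R^{4D}.
\end{equation}
Sum over $j$ and use $\sum_i\pi(\Delta_i)=0$. We obtain $\Delta(\pi')=\sum_i\Delta_i'$ with
\[
\Delta_i'=\Delta_i-\pi(\Delta_i)+Lw_i+\Theta_i .
\]
Here $Lw_i$ lives on $B(i,R'+2R)$ and $\Theta_i$ lives on $B(i,2R')$, so $\Delta_i'$ lives on $B(i,2R')$. By \eqref{eq:budget}--\eqref{eq:e3},
\[
\|\Delta_i'\|\le C\delta^2(R\ell)^{4D}\le C\delta^{7/4}\le\delta^{3/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gibbs}}

We may assume that $\eps>0$, since for $\eps=0$ the potential $W=0$ gives an invariant distribution. Define
\[
\delta_k=(2\eps)^{(3/2)^k},\qquad\ell_k=\log(1/\delta_k),\qquad R_0=1,\qquad R_{k+1}=\lceil R_k\ell_k/\theta\rceil .
\]
If $\eps_1$ is small, then $\delta_k\le\delta_*$ and $(3\ell_k/\theta)^{5D}\le\delta_k^{-1/8}$ for all $k$. This gives \eqref{eq:budget} for $(R_0,\delta_0)$. It then holds for every $(R_k,\delta_k)$ by induction, because
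\[
(R_{k+1}\ell_{k+1})^{5D}\le(3\ell_k/\theta)^{5D}(R_k\ell_k)^{5D}\le\delta_k^{-3/8}=\delta_{k+1}^{-1/4}.
\]
Consequently
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\delta_kR_k^{5D}\le2\eps+\sum_{k\ge1}\delta_k^{3/4}\le C\eps .
\end{equation}

Start from $W^0=0$. The residual is $\Delta(\mu)=\sum_i(e^{\xi_i}-1)$, and its terms live on $B(i,2)$ and have norm at most $2\eps$. Suppose that $k$ applications of Lemma~\ref{lem:newton} have produced $W^k=w^0+\dots+w^{k-1}$, of range $R_k$. By \eqref{eq:sum}, $|W^k|\le C\eps$ with $C$ independent of $k$. For small $\eps_1$, Theorem~\ref{thm:ftc} shows that $\mu^{W^k}$ is $R_k$-admissible, and \eqref{eq:chi} shows that its ratios $\chi_j$ lie in $[1/2,2]$. Thus the lemma applies again.

The potentials $W^k$ converge in $|\cdot|$ to a potential $W$ with $|W|\le C\eps$. Put $\nu=\mu^W$. As functions, $W^k\to W$ uniformly, and $\|\Delta(\mu^{W^k})\|_\infty\le n\delta_k\to0$. Hence $\Delta(\nu)=0$, and $\nu$ is $Q$-invariant. This proves (i) apart from uniqueness, and Theorem~\ref{thm:ftc} gives (ii).

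For (iii), note that $q_j\ge p_j^\nu/2$ by \eqref{eq:chi}. So $Q=(P_\nu+Q')/2$ for a $\nu$-invariant Markov kernel $Q'$. Since $\nu$ is admissible, Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:Qdecay}
\KL(\rho Q|\nu)\le\Big(1-\frac1{2An}\Big)\KL(\rho|\nu).
\end{equation}
Start the chain at $x$ and run it for $k_0=\lceil n\log(2n/\zeta)\rceil$ steps. With probability at least $1-\zeta/2$, every site is selected. Given any sequence of sites for which this happens, the $k_0$ values drawn have joint density at most $C^{k_0}$ with respect to $\gamma^{k_0}$, and the current state consists of $n$ of these values. Also $\nu\ge e^{-Cn}\gamma^I$, by Lemma~\ref{lem:regular}. The law $\rho$ of the state, conditional on every site having been selected, therefore satisfies $\KL(\rho|\nu)\le Ck_0$.

By \eqref{eq:Qdecay} and Pinsker's inequality, a further $Cn\log(2n/\zeta)$ steps bring $\rho$ within $\zeta/2$ of $\nu$ on every Borel set. This proves (iii), which implies the uniqueness in (i).\qed

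\end{document}
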